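# Conditional Maxent Models without the Cost of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a conditional Gibbs model $\mathsf p_f[y|x]\propto \mathsf p_0[y|x]e^{f(x,y)}$ can be learned at a rate that depends only on the unnormalized scores of the observed pairs. Our main result holds for any family of scores, label space, prior and distribution. It bounds the squared Hellinger error by a constant multiple of the approximation error plus $\inf_\epsilon\{\epsilon^2+\frac1m\log (eN(\epsilon))\}$, where $N$ is the covering number of the vectors $(f(x_i,y_i))_{i\le m}$. Neither the partition functions nor the scores of the other labels enter this complexity term. We prove a multi-class margin bound and a log-loss oracle inequality of the same kind. For conditional Structural Maxent, one convex program per prediction gives the Rademacher guarantee known for the unconditional model, whatever the number of classes. For scores of pseudo-dimension $V$ and range $B$, our rate is $\frac Vm\log(Bm)$, and the factor $\log B$ is necessary. Our estimators let the selected score depend on the test input. We prove that no estimator returning a single member of the model can meet these guarantees.

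## 1. Introduction

Conditional maximum entropy models give a label $y$, on input $x$, a probability proportional to $\mathsf p_0[y|x]e^{f(x,y)}$. They include the log-linear models of language processing (Berger et al., 1996), conditional random fields (Lafferty et al., 2001) and neural networks with a softmax output. The labels are often sequences or trees. Their number $c$ is then exponentially large, and almost none of them occurs in the training data.

Without conditioning, the size of the output space is harmless. The partition function is a single number, which cancels between the training loss and the test loss. Guarantees therefore depend only on how the features behave on the data (Dudík et al., 2007). Cortes et al. (2015) used this fact to design Structural Maxent, which charges each weight the Rademacher complexity of its feature family. They also defined a conditional version. For its guarantees they referred to deep boosting, whose multi-class bound is linear in $c$ (Kuznetsov et al., 2014). The obstacle is that the partition function now varies with $x$, through the scores of labels that are never observed.

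Later bounds reduce the dependence on $c$ to a square root (Cortes et al., 2016; Foster & Rakhlin, 2019), or to logarithmic factors for norm-bounded linear classes (Lei et al., 2019). For linear scores, online and compression arguments remove it, using the dimension or a norm bound over all labels (Collins, 2002; Daniely & Shalev-Shwartz, 2014). The general theory of density estimation measures the complexity of the *normalized* densities. This is true of the classical entropy bounds (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999), of their conditional form (Bilodeau et al., 2023), and of the VC bounds for $\rho$-estimators (Baraud et al., 2017). Normalization can turn a family of pseudo-dimension one into a family that shatters the sample, and these bounds then say nothing.

This paper shows that the complexity created by normalization need not be paid for. The partition function of a test input can be computed without its label, so it does not have to generalize from the training set. We place the test input among the inputs on which the score is selected. Only the observed scores $f(x_i,y_i)$ are then required to generalize.

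In Section 2, we apply this idea to Structural Maxent and obtain the conditional counterpart of the bound of Cortes et al. (2015). Section 3 contains our main result, Theorem 4, which gives the classical entropy rate for arbitrary scores, with the entropy measured before normalization and on the training pairs alone. To our knowledge, it is new even without conditioning. That section also treats the margin loss and the log-loss. In Section 4, we prove lower bounds, including one for conditional Structural Maxent itself.

Several ingredients come from earlier work. Moments estimated on labeled data were imposed on other inputs by Erkan & Altun (2010) and Balsubramani & Freund (2015). The test input enters the objective in the forecaster of Vovk (2001) and Azoury & Warmuth (2001), and our exchangeability argument is that of Haussler et al. (1994). Other benefits of predicting outside a logistic model were shown by Foster et al. (2018) and Mourtada & Gaïffas (2022). The algorithm of Section 3 follows the aggregation-of-leaders scheme of Rakhlin et al. (2017). Its new element is the rule that selects the leaders.

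## 2. Transductive Structural Maxent models

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Let $\mathsf p_0[y|x]>0$ be a conditional density with respect to a $\sigma$-finite measure $\nu$, which is the counting measure when $\mathcal Y$ is finite. A *score* is a measurable function $f\colon\mathcal X\times\mathcal Y\to[-\infty,\infty)$ such that $Z_f(x)=\int \mathsf p_0[y|x]e^{f(x,y)}d\nu(y)$ is positive and finite for all $x$. Its Gibbs model is
$$\mathsf p_f[y|x]=\mathsf p_0[y|x]\,e^{f(x,y)}/Z_f(x).$$

The sample $S$ consists of $m$ pairs $z_i=(x_i,y_i)$ drawn i.i.d. from an arbitrary distribution $\mathcal D$. We write $\mathrm E_S$ for the empirical mean, and $\mathcal L_{\mathcal D}$ and $\mathcal L_S$ for the expected and empirical log-loss. A difference of log-losses means the expectation of the log-ratio. With independent uniform signs $\sigma_i$, the Rademacher complexities are
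$$\widehat{\mathfrak R}_S(H)=\mathrm E_\sigma\sup_{\phi\in H}\Big|\frac1m\sum_{i=1}^m\sigma_i\phi(x_i,y_i)\Big|,\qquad \mathfrak R_m(H)=\mathrm E\,\widehat{\mathfrak R}_S(H).$$
They involve the observed labels only. The letter $C$ denotes absolute constants.

In this section, $\mathcal Y$ is finite and $f=\mathbf w\cdot\mathbf\Phi$ with $\mathbf w\in\mathbb R^N$. The feature map $\mathbf\Phi=(\mathbf\Phi_1,\dots,\mathbf\Phi_p)$ satisfies $\|\mathbf\Phi\|_\infty\le\Lambda$, and the components of $\mathbf\Phi_k$ belong to a family $H_k$.

### 2.1. Principle

Let $S'=((x_i',y_i'))_{i\le m}$ be an independent sample whose labels are hidden, and let $\Delta_k=\|\mathrm E_{S'}[\mathbf\Phi_k]-\mathrm E_S[\mathbf\Phi_k]\|_\infty$. By symmetrization, $\mathrm E\Delta_k\le2\mathfrak R_m(H_k)$. Replacing one of the $2m$ pairs changes $\Delta_k$ by at most $2\Lambda/m$. By McDiarmid's inequality, with probability at least $1-\delta$,
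$$\Delta_k<\beta_k:=2\mathfrak R_m(H_k)+2\Lambda\sqrt{\frac{\log(p/\delta)}m}\qquad\text{for all }k. \tag{1}$$
Any larger values of $\beta_k$ may also be used. We take the target moments from $S$ and impose them on the inputs of $S'$:
$$\min_{\mathsf p_1,\dots,\mathsf p_m}\ \frac1m\sum_{i}D(\mathsf p_i\,\|\,\mathsf p_0[\cdot|x_i'])\quad\text{s.t.}\quad\Big\|\mathrm E_S[\mathbf\Phi_k]-\frac1m\sum_i\mathop{\mathrm E}_{y\sim\mathsf p_i}[\mathbf\Phi_k(x_i',y)]\Big\|_\infty\le\beta_k\ \ \forall k. \tag{2}$$

### 2.2. Dual problem

Let $\Omega(\mathbf w)=\sum_k\beta_k\|\mathbf w_k\|_1$ and
$$F(\mathbf w)=\Omega(\mathbf w)-\mathbf w\cdot\mathrm E_S[\mathbf\Phi]+\frac1m\sum_i\log Z_{\mathbf w}(x_i').$$
This is the convex objective of conditional Structural Maxent, with its partition functions moved from the training inputs to the inputs of $S'$. The usual Maxent duality carries over.

**Proposition 1.** *If $\widehat{\mathbf w}$ minimizes $F$, then $\mathsf p_i=\mathsf p_{\widehat{\mathbf w}}[\cdot|x_i']$ is the unique solution of (2).*

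*Proof.* Let $\mathbf r=(\mathbf r_1,\dots,\mathbf r_p)$ collect the vectors inside the norms in (2) for this choice. Optimality of $\widehat{\mathbf w}$ means that $\|\mathbf r_k\|_\infty\le\beta_k$ and $\widehat{\mathbf w}\cdot\mathbf r=\Omega(\widehat{\mathbf w})$. At any feasible point $(\mathsf p'_i)$ with residual $\mathbf r'$, the objective is larger by $\frac1m\sum_iD(\mathsf p_i'\|\mathsf p_i)+\widehat{\mathbf w}\cdot(\mathbf r-\mathbf r')$. The last term is nonnegative by Hölder's inequality. □

We take $\widehat{\mathbf w}$ to be the minimizer of least Euclidean norm, or $0$ if there is no minimizer. To predict on a single input $x$, we let $\widehat{\mathbf w}(x)$ be the solution for the inputs $x_1',\dots,x_{m-1}',x$, with $\delta=1/m$, and return
$$\widehat{\mathsf p}[\cdot|x]=\big(1-\tfrac1m\big)\,\mathsf p_{\widehat{\mathbf w}(x)}[\cdot|x]+\tfrac1m\,\mathsf p_0[\cdot|x]. \tag{3}$$
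This predictor uses $m$ labeled and $m-1$ unlabeled examples.

### 2.3. Generalization bound

**Theorem 2.** *With probability at least $1-\delta$, for all $\mathbf w$,*
$$\mathcal L_{S'}(\widehat{\mathbf w})\le\mathcal L_{S'}(\mathbf w)+2\sum_k\beta_k\|\mathbf w_k\|_1 .$$
*For $m\ge2$, the predictor (3) satisfies, for all $\mathbf w$,*
$$\mathrm E\,\mathcal L_{\mathcal D}(\widehat{\mathsf p})-\mathcal L_{\mathcal D}(\mathbf w)\le2\sum_k\Big(\beta_k+\frac\Lambda m\Big)\|\mathbf w_k\|_1+\frac{2+\log m}m .$$

*Proof.* We have
$$F(\mathbf w)+\mathcal L_{S'}(0)-\mathcal L_{S'}(\mathbf w)=\Omega(\mathbf w)+\mathbf w\cdot(\mathrm E_{S'}[\mathbf\Phi]-\mathrm E_S[\mathbf\Phi]).$$
On the event (1), the right side lies between $\min_k(\beta_k-\Delta_k)\|\mathbf w\|_1$ and $2\Omega(\mathbf w)$. Since $\mathcal L_{S'}\ge0$, the function $F$ is coercive and has a minimizer. The first claim now follows from $F(\widehat{\mathbf w})\le F(\mathbf w)$.

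For the second claim, use $(x_m',y_m')$ as the test pair. The vector $\widehat{\mathbf w}$ is a symmetric function of $x_1',\dots,x_m'$. Hence the expected excess loss on this pair equals the expected average excess loss, over $S'$, of $(1-\frac1m)\mathsf p_{\widehat{\mathbf w}}+\frac1m\mathsf p_0$. On the event (1), this average is at most $2\Omega(\mathbf w)+2/m$. On the complement, which has probability at most $1/m$, it is at most $2\Lambda\|\mathbf w\|_1+\log m$. □

## 3. General score families

We now allow any label space and scores that are nonlinear and unbounded. Families are taken to be countable, and every choice below is the first admissible one in a fixed enumeration, which ensures measurability. When $\mathcal X$ and $\mathcal Y$ are countable, any family can be replaced by a countable subfamily whose Gibbs models are dense.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. For conditional distributions, let $\bar h^2(\mathsf p,\mathsf q)=\mathrm E_{x\sim\mathcal D}\,h^2(\mathsf p[\cdot|x],\mathsf q[\cdot|x])$.

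### 3.1. Principle

We compare score values using the metric $d(a,b)=\min(|a-b|,1)$, with $d(-\infty,-\infty)=0$. Two scores can agree on labels drawn from $\mathsf p_f$ and still define very different models, since one of them may be large elsewhere. Agreement under both models rules this out.

**Lemma 3.** *For any scores $f,g$ and any input $x$, with $d=d(f(x,y),g(x,y))$,*
$$h^2(\mathsf p_f[\cdot|x],\mathsf p_g[\cdot|x])\le\mathop{\mathrm E}_{y\sim\mathsf p_f[\cdot|x]}[d^2]+\mathop{\mathrm E}_{y\sim\mathsf p_g[\cdot|x]}[d^2].$$

*Proof.* Let $u=\sqrt{\mathsf p_0}\,e^{f/2}$ and $v=\sqrt{\mathsf p_0}\,e^{g/2}$ in $L_2(\nu)$, and assume $Z_f\ge Z_g$. Since $1-e^{-t/2}\le\min(t,1)$, we have $|u-v|\le\max(u,v)\,d$. Therefore
$$\|u-v\|^2\le Z_f\,\mathrm E_{\mathsf p_f}[d^2]+Z_g\,\mathrm E_{\mathsf p_g}[d^2].$$
The angle $\theta$ between $u$ and $v$ satisfies $\cos\theta=1-h^2\ge0$. Thus $\|u-v\|^2\ge Z_f\sin^2\theta\ge Z_fh^2$. Dividing by $Z_f$ gives the claim. □

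For a set $K$ of scores and a multiset $J$ of inputs, define the *disagreement* of $f\in K$ by
$$D_{K,J}(f)=\sup_{g\in K}\frac1{|J|}\sum_{x\in J}\ \mathop{\mathrm E}_{y\sim\mathsf p_f[\cdot|x]}\big[d(f(x,y),g(x,y))^2\big].$$
Our principle is to select the score of least disagreement. Suppose that the members of $K$ agree on real data and that one of them models the data well. That member has small disagreement, hence so does the selected score. By Lemma 3, their two models are close on $J$. Disagreement depends on the partition functions and need not generalize to new inputs, so we put the test input in $J$.

### 3.2. Generalization bound

For a sample $A$, let $d_A(f,g)^2=\mathrm E_A[d(f(z),g(z))^2]$. Define
$$\mathfrak E_A(\mathcal F)=\inf_{G\subseteq\mathcal F\text{ finite}}\Big\{\sup_{f\in\mathcal F}\min_{g\in G}d_A(f,g)^2+\frac{\log(e|G|)}{|A|}\Big\}.$$
This is the usual balance between a squared radius and a covering number. The quantity $\mathfrak E_S(\mathcal F)$ is determined by the vectors $(f(x_i,y_i))_{i\le m}$.

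**Theorem 4.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be families of scores with weights $\pi_k>0$, $\sum_k\pi_k\le1$, and let $m\ge4$. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the estimator $\widehat{\mathsf p}$ of Section 3.3 satisfies*
$$\bar h^2(\mathcal D,\widehat{\mathsf p})\le C\inf_k\Big\{\inf_{f\in\mathcal F_k}\bar h^2(\mathcal D,\mathsf p_f)+\mathfrak E_S(\mathcal F_k)+\frac1m\log\frac1{\pi_k\delta}\Big\}.$$

The proof is in Appendix A. Applied to the log-densities of a Hellinger net, the theorem recovers the classical rate based on global entropy. More generally, if the covering numbers on the sample satisfy $\log N(\epsilon)=O(\epsilon^{-a})$, the complexity term is $O(m^{-2/(2+a)})$ for every $a>0$. No entropy integral is needed. The following consequences are proved in Appendix B.

**Corollary 5.**

*(a) For real-valued scores, $\mathfrak E_S(\mathcal F)\le C(\widehat{\mathfrak R}_S(\mathcal F)+1/m)$.*

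*(b) If $\mathcal F$ has pseudo-dimension at most $V$, with $1\le V\le m$, and $|f|\le B$ with $B\ge1$, then $\mathfrak E_S(\mathcal F)\le C\frac Vm\log\frac{eBm}V$.*

*(c) Let $H_1,\dots,H_p$ be families of $\{0,1\}$-valued features of VC-dimension at most $V_k\ge1$. There is an estimator such that, with probability at least $1-\delta$, for every $f=\sum_{t=1}^Tw_t\phi_t$ with $\phi_t\in H_{k_t}$,*
$$\bar h^2(\mathcal D,\widehat{\mathsf p})\le C\Big[\bar h^2(\mathcal D,\mathsf p_f)+\sum_{t=1}^T\frac{V_{k_t}}m\log\big(pTm(2+\|\mathbf w\|_\infty)\big)+\frac{\log(1/\delta)}m\Big].$$

Part (c) covers decision-tree features. Each feature costs about $V_k/m$, and its weight matters only through a logarithm.

### 3.3. Algorithm

Let $n=\lfloor m/4\rfloor$. Take disjoint parts $S_1,S_2,S_3$ of $S$, of sizes $n$, $2n-1$ and $n$.

1. **Cells.** For each $k$, choose $G_k\subseteq\mathcal F_k$ attaining $\mathfrak E_{S_1}(\mathcal F_k)$ within a factor of two. Partition $\mathcal F_k$ according to the $d_{S_1}$-nearest member of $G_k$. Give each nonempty cell $K$ the weight $\omega_K=\pi_k/|G_k|$.

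2. **Leaders.** For a multiset $J$ of $n$ inputs, let $f_{K,J}\in K$ minimize $D_{K,J}$ within $1/n$. For a subsample $I$ of $S_2$ of size $n-1$, let $I+x$ denote its inputs together with $x$, and set
$$\mathsf q_{K,I}[\cdot|x]=\mathsf p_{f_{K,I+x}}[\cdot|x].$$
The leader $\mathsf q_K$ is the average of $\mathsf q_{K,I}$ over all such $I$.

3. **Selection.** Let $\kappa_K=\frac{16}n\log\frac1{\omega_K}$ and, with $0/0=0$,
$$t_{KL}=\frac{\sqrt{\mathsf q_L}-\sqrt{\mathsf q_K}}{\sqrt{\mathsf q_L}+\sqrt{\mathsf q_K}},\qquad\Upsilon(K)=\kappa_K+\sup_L\big\{\mathrm E_{S_3}[t_{KL}]-\kappa_L\big\}.$$
Return the leader of a cell that minimizes $\Upsilon$ within $1/n$.

The last step is the $\rho$-estimator of Baraud & Birgé (2018). The algorithm as a whole is not computationally efficient.

### 3.4. Margin loss and log-loss

The same algorithm gives a classification guarantee. For finite $\mathcal Y$ and $\rho>0$, let $R_\rho(f)=\Pr[f(x,y)<\max_{y'\ne y}f(x,y')+\rho]$.

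**Theorem 6.** *For any family $\mathcal F$ of real-valued scores, $\rho>0$ and $m\ge4$, there is a learner whose classifier $\widehat y$ satisfies, with probability at least $1-\delta$,*
$$\Pr_{\mathcal D}[\widehat y(x)\ne y]\le C\Big[\inf_{f\in\mathcal F}R_\rho(f)+\mathfrak E_S(\mathcal F/\rho)+\frac{\log(1/\delta)}m\Big].$$

Consider the ensembles that put total weight $\alpha_k$ on $H_k$. By Corollary 5(a), their complexity term is at most $\frac C\rho\sum_k\alpha_k\widehat{\mathfrak R}_S(H_k)+\frac Cm$. This has the form of the deep boosting bound without its factor $c$, at the price of a constant in front of the margin loss.

For the log-loss, that constant can be made one. We use the offset Rademacher complexity of Liang et al. (2015),
$$\mathfrak O_n(\mathcal U)=\mathrm E\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\Big(\sigma_iu(z_i)-\tfrac14u(z_i)^2\Big).$$

**Theorem 7.** *Let $|f|\le B$ for all $f\in\mathcal F$, with $B\ge1$, and let $m\ge4$. There is an estimator such that, for every $\mathcal D$ and $f\in\mathcal F$,*
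$$\mathrm E\,\mathcal L_{\mathcal D}(\widehat{\mathsf p})-\mathcal L_{\mathcal D}(\mathsf p_f)\le CB\Big[\mathrm E\,\mathfrak E_S\Big(\frac{\mathcal F}{2B}\Big)+\mathfrak O_n\Big(\frac{\mathcal F-f}{2B}\Big)\Big].$$
*For pseudo-dimension at most $V$, with $1\le V\le m$, the right side is at most $C\frac{BV}m\log\frac{em}V$.*

Neither convexity nor a correct model is assumed. Theorems 6 and 7 are proved in Appendix C.

## 4. Lower bounds

All examples use the uniform prior on a finite label set. A distribution is *well specified* if its conditional law is $\mathsf p_f$ for some $f\in\mathcal F$. The proofs are in Appendix D.

**Theorem 8.**

*(a) For all $V,m\ge1$ and $B\ge4$, there is a family of pseudo-dimension at most $V$, bounded by $B$, such that every estimator has $\mathrm E\,\bar h^2(\mathcal D,\widehat{\mathsf p})\ge C^{-1}\min(1,V\log B/m)$ for some well-specified $\mathcal D$.*

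*(b) For every $m$, there is a family of pseudo-dimension one, bounded by $6m$, with $\mathfrak E_S(\mathcal F)\le\log(e(m+1))/m$ for all $S$, such that every estimator $\widehat f\in\mathcal F$ has $\mathrm E\,\bar h^2(\mathcal D,\mathsf p_{\widehat f})\ge1/12$ for some well-specified $\mathcal D$.*

By part (a), the rate in Corollary 5(b) is optimal up to constants when $B\ge m/V$. By part (b), no penalized maximum likelihood estimator over $\mathcal F$ satisfies Theorem 4. The next result concerns linear scores.

**Theorem 9.** *Let $m\ge2$ and $\Lambda=1$.*

*(a) There is a feature family $H$ on two labels with the following property. For every learner that returns a weight vector $\widehat{\mathbf w}$, some $\mathcal D$ has $\mathfrak R_m(H)=0$ and $\mathrm E\,\mathcal L_{\mathcal D}(\widehat{\mathbf w})\ge\frac14\log2$, although some $\mathbf w$ with $\|\mathbf w\|_1=\log m$ has loss at most $1/m$.*

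*(b) There are a distribution and a family $H$ on $4^m+1$ labels, with empirical Rademacher complexity at most $2/\sqrt m$ on any $m$ pairs, such that the following holds. For every $\beta>0$, every minimizer of $\mathcal L_S(\mathbf w)+\beta\|\mathbf w\|_1$ has loss at least $m/3$, although some $\mathbf w$ with $\|\mathbf w\|_1=8m$ has loss at most $1$.*

On these two examples, Theorem 2 gives losses $O((\log m)^{3/2}/\sqrt m)$ and $O(\sqrt{m\log m})$. Thus conditional Structural Maxent, as originally defined, does not inherit the unconditional guarantee, even with worst-case Rademacher complexities.

## 5. Conclusion

Conditional Gibbs models can be learned at rates governed by their unnormalized scores on the observed pairs, provided the predictor may leave the model. For Structural Maxent, this requires changing one term of the objective and solving one convex program per prediction. We leave open whether the rates of Section 3 can be reached efficiently for convex families, and whether Theorem 7 has a high-probability counterpart.

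## A. Proof of Theorem 4

Following Koolen et al. (2016), we write $X\preceq Y$ if $\mathrm E\,e^{n(X-Y)/\kappa}\le1$ for an absolute constant $\kappa$. This holds if $X\le Y$, and it holds if it holds conditionally. By convexity of the exponential, a bounded number of such relations can be added, chained and multiplied by positive absolute constants. Any number of them with the same $\kappa$ can be averaged. By Markov's inequality, $X\preceq Y$ implies $X\le Y+\kappa\log(1/\delta)/n$ with probability at least $1-\delta$.

For $X\in[0,1]$, we have $\mathrm Ee^{-X}\le e^{-\mathrm EX/2}$ and $\mathrm Ee^X\le e^{2\mathrm EX}$. Hence the average $\bar X$ of $n$ independent such variables satisfies
$$\mathrm E\bar X\preceq2\bar X\qquad\text{and}\qquad\bar X\preceq2\,\mathrm E\bar X. \tag{4}$$

The first lemma uses the classical swapping argument.

**Lemma 10.** *Let $A$ and $A'$ be independent samples of size $n$, and let $f$ be a fixed score. Then*
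$$W:=\sup_{g\in\mathcal F}\big\{d_{A'}(f,g)^2-12\,d_A(f,g)^2\big\}\preceq24\,\mathfrak E_{A\cup A'}(\mathcal F).$$

*Proof.* Pair the $i$th example of $A$ with the $i$th example of $A'$, and condition on the unordered pairs. Fix a finite $G\subseteq\mathcal F$ with covering radius $r$ for $d_{A\cup A'}$. Let $M=\max_{g'\in G}\{d_{A'}(f,g')^2-3d_A(f,g')^2\}$.

For a given $g'$, let $a_i,b_i\in[0,1]$ be the values of $d(f,g')^2$ on the $i$th pair. The expression in braces is distributed as $\frac1n\sum_i[2\sigma_i(a_i-b_i)-(a_i+b_i)]$. Since $\cosh(a_i-b_i)\le e^{(a_i+b_i)/2}$, we obtain $\mathrm Ee^{nM/2}\le|G|$.

For $g\in\mathcal F$ with nearest point $g'\in G$, two uses of the triangle inequality give
$$d_{A'}(f,g)^2\le6d_A(f,g')^2+2M+2d_{A'}(g,g')^2\le12d_A(f,g)^2+2M+24r^2 .$$
Thus $\mathrm Ee^{nW/4}\le|G|e^{6nr^2}$. Taking the infimum over $G$ gives $\mathrm Ee^{nW/4}\le e^{6n\mathfrak E_{A\cup A'}(\mathcal F)}$, conditionally on the pairs. □

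The second lemma is a form of the risk bound for $\rho$-estimators. We prove it for completeness.

**Lemma 11.** *Conditionally on $S_1$ and $S_2$, every cell $K$ satisfies*
$$\bar h^2(\mathcal D,\widehat{\mathsf p})\preceq48\,\bar h^2(\mathcal D,\mathsf q_K)+16\kappa_K+8/n.$$

*Proof.* Fix $x$ and a cell $L$. Let $s,u,v$ be the square roots of the densities of $\mathcal D[\cdot|x]$, $\mathsf q_K[\cdot|x]$ and $\mathsf q_L[\cdot|x]$ with respect to $\nu+\mathcal D[\cdot|x]$. Write $\|s-u\|^2=2h_K^2$, $\|s-v\|^2=2h_L^2$, $\mu=(u+v)/2$ and $t=t_{KL}$. Then $|t|\le1$, $2\mu t=v-u$ and $\int\mu^2t=0$. Expanding $s^2$ around $\mu$ gives
$$\int s^2t=\int(s-\mu)^2t+h_K^2-h_L^2\le\tfrac12(h_K+h_L)^2+h_K^2-h_L^2\le\tfrac52h_K^2-\tfrac14h_L^2 .$$
The parallelogram law gives
$$\int s^2t^2\le2\|s-\mu\|^2+\tfrac12\|u-v\|^2=2h_K^2+2h_L^2 .$$

Let $e_L=\bar h^2(\mathcal D,\mathsf q_L)$. Averaging over $x$ and using $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathrm Ee^{t/16}\le e^{(3e_K-e_L/8)/16}$. Therefore the variable
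$$\xi=\sup_L\big\{\mathrm E_{S_3}[t_{KL}]-3e_K+e_L/8-\kappa_L\big\}$$
satisfies $\mathrm Ee^{n\xi/16}\le\sum_L\omega_L\le1$.

By the definition of $\xi$, we have $\Upsilon(K)\le3e_K+\kappa_K+\xi$. For the selected cell $L$, the identity $t_{LK}=-t_{KL}$ gives
$$\Upsilon(L)\ge\kappa_L-\mathrm E_{S_3}[t_{KL}]-\kappa_K\ge e_L/8-3e_K-\kappa_K-\xi .$$
Since $\Upsilon(L)\le\Upsilon(K)+1/n$, it follows that $e_L\le48e_K+16\kappa_K+8/n+16\xi$. □

*Proof of Theorem 4.* Fix $k$ and $f\in\mathcal F_k$, and write $\mathfrak E=\mathfrak E_S(\mathcal F_k)\ge1/m$. The quantity $|A|\,\mathfrak E_A$ is nondecreasing in $A$, and $m\le7n$. Hence $\mathfrak E_A(\mathcal F_k)\le7\mathfrak E$ for every subsample $A$ with at least $n$ examples. The cell $K$ containing $f$ depends only on $S_1$, and it satisfies
$$\sup_{g\in K}d_{S_1}(f,g)^2\le56\,\mathfrak E,\qquad\frac{\log|G_k|}n\le14\,\mathfrak E. \tag{5}$$

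*Step 1: the disagreement of $f$ is small.* Fix the positions of a subsample $J$ of $S_2$ of size $n$. Let $g\in K$ attain the supremum in $D_{K,J}(f)$ within $1/n$. This $g$ depends only on $S_1$ and the inputs of $J$.

For any distributions $P,Q$ and any function $d$ with values in $[0,1]$, the triangle inequality in $L_2$ gives $\mathrm E_P[d^2]\le2\mathrm E_Q[d^2]+4h^2(P,Q)$. Consequently,
$$D_{K,J}(f)\le\frac1n+\frac2n\sum_{x\in J}\mathop{\mathrm E}_{y\sim\mathcal D[\cdot|x]}[d(f,g)^2]+\frac4n\sum_{x\in J}h^2(\mathcal D[\cdot|x],\mathsf p_f[\cdot|x]).$$
To the first sum, apply the first relation in (4), conditionally on $S_1$ and the inputs of $J$. To the second sum, apply the second relation. This gives
$$D_{K,J}(f)\preceq1/n+4\,d_J(f,g)^2+8\,\bar h^2(\mathcal D,\mathsf p_f).$$
Lemma 10, with $A=S_1$ and $A'=J$, and (5) give $d_J(f,g)^2\preceq C\mathfrak E$. Thus
$$D_{K,J}(f)\preceq C\big(\mathfrak E+\bar h^2(\mathcal D,\mathsf p_f)\big). \tag{6}$$

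*Step 2: the selected score is accurate on $J$.* Both $f$ and $f_{K,J}$ belong to $K$. By Lemma 3,
$$\varepsilon_J:=\frac1n\sum_{x\in J}h^2(\mathsf p_f[\cdot|x],\mathsf p_{f_{K,J}}[\cdot|x])\le D_{K,J}(f)+D_{K,J}(f_{K,J})\le2D_{K,J}(f)+\frac1n. \tag{7}$$

*Step 3: the leader is accurate on new inputs.* For each $I$, the $n$ examples of $S_2\setminus I$ are independent of $\mathsf q_{K,I}$. By convexity of $h^2$ and (4),
$$\bar h^2(\mathsf p_f,\mathsf q_K)\le\operatorname*{avg}_I\bar h^2(\mathsf p_f,\mathsf q_{K,I})\preceq2\operatorname*{avg}_I\frac1n\sum_{x\in S_2\setminus I}h^2(\mathsf p_f[\cdot|x],\mathsf q_{K,I}[\cdot|x])=2\operatorname*{avg}_J\varepsilon_J .$$
The equality holds because $(I,x)\mapsto(I+x,x)$ is a bijection, at the level of positions, onto the pairs $(J,x)$ with $x\in J$. This is the counting identity behind leave-$p$-out validation (Celisse & Mary-Huard, 2018). With (6), (7) and the triangle inequality, we obtain
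$$\bar h^2(\mathcal D,\mathsf q_K)\preceq C\big(\mathfrak E+\bar h^2(\mathcal D,\mathsf p_f)\big).$$

*Step 4: selection.* Lemma 11 and (5) now give
$$\bar h^2(\mathcal D,\widehat{\mathsf p})\preceq C\big(\bar h^2(\mathcal D,\mathsf p_f)+\mathfrak E+\log(1/\pi_k)/m\big).$$
For each $k$, choose $f$ within $1/m$ of the best approximation in $\mathcal F_k$, and apply Markov's inequality at level $\pi_k\delta$. A union bound over $k$ completes the proof. □

## B. Bounds on the complexity term

We prove Corollary 5.

(a) Let $T\subseteq\mathbb R^m$ be the set of score vectors, and let $b=\mathrm E\sup_{t\in T}\sum_i\sigma_it_i\le m\widehat{\mathfrak R}_S(\mathcal F)$. We may assume $0<b<\infty$. Let $B_1$ and $B_2$ be the unit balls of $\ell_1$ and $\ell_2$. Talagrand (1993) proved that, for every $\epsilon>0$, the set $T$ is covered by at most $\exp(Cb^2/\epsilon^2)$ translates of $\epsilon B_2+CbB_1$. Take $\epsilon^2=b$ and choose one score in each translate that meets $T$. Since $\min(|u+v|,1)^2\le2u^2+2|v|$, the squared covering radius is at most $Cb/m$.

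(b) A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains, for any probability measure, an $\eta$-net in $L_1$ of size at most $e(V+1)(2e/\eta)^V$ (Haussler, 1995). Rescale $\mathcal F$, take $\eta=V/(2Bm)$, and use $d(a,b)^2\le|a-b|$.

(c) Use one family for each sequence $(k_1,\dots,k_T)$ and each integer $W\ge1$. It consists of the corresponding sums with rational weights in $[-W,W]$, and it has $\pi=(2p)^{-T}/(W(W+1))$. By Sauer's lemma, $H_k$ has at most $(m+1)^{V_k}$ restrictions to $S$. Rounding the weights to multiples of $1/(Tm)$ gives a net of radius $1/m$ and size at most $\prod_t(m+1)^{V_{k_t}}(2WTm+1)$. Apply Theorem 4. Real weights follow by continuity. □

## C. Margin loss and log-loss

*Proof of Theorem 6.* Rescale so that $\rho=1$. Run the algorithm with $\mathsf p_f[\cdot|x]$ replaced by the point mass at the label $y_f(x)$ of highest score. The proof of Theorem 4 uses the Gibbs form only through Lemma 3, in (7).

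Let $\chi(x)$ indicate that the two highest values of $f(x,\cdot)$ differ by less than $1$, so that $\mathrm E\chi\le R_1(f)$. Suppose that $\chi(x)=0$ and $y_g(x)\ne y_f(x)$. The values of $f-g$ at these two labels differ by at least $1$. The corresponding values of $d^2$ therefore sum to at least $1/2$. So (7) is replaced by
$$\varepsilon_J\le4D_{K,J}(f)+2/n+\mathrm E_J[\chi],$$
and $\mathrm E_J[\chi]\preceq2R_1(f)$ by (4).

Also, $\bar h^2(\mathcal D,\mathsf p_f)\le\Pr[y\ne y_f(x)]\le R_1(f)$. The rest of the proof thus bounds $\bar h^2(\mathcal D,\widehat{\mathsf p})$, and hence $\bar h^2(\mathsf p_f,\widehat{\mathsf p})$, by $C[R_1(f)+\mathfrak E_S(\mathcal F)+\log(1/\delta)/m]$.

Let $\widehat y(x)$ be the mode of $\widehat{\mathsf p}[\cdot|x]$. If $\widehat y(x)\ne y_f(x)$, then $\widehat{\mathsf p}[y_f(x)|x]\le1/2$, so the squared Hellinger distance at $x$ exceeds $1/4$. The error of $\widehat y$ is therefore at most $R_1(f)+4\bar h^2(\mathsf p_f,\widehat{\mathsf p})$. Choose $f$ within $1/m$ of the infimum. □

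*Proof of Theorem 7.* Form the cells using a net $G$ of $\mathcal F/(2B)$, of radius $r$, as in Section 3.3. Then $r^2+\log(e|G|)/n\le14\,\mathfrak E_S(\mathcal F/2B)$. For a cell $K$ and a multiset $J$ of $n$ inputs, let $g_{K,J}\in K$ minimize
$$\frac1n\sum_{x\in J}\log Z_g(x)-\mathrm E_{S_1}[g]$$
within $1/n$. Let $I$ be the first $n-1$ examples of $S_2$, and set $\mathsf q_K[\cdot|x]=\mathsf p_{g_{K,I+x}}[\cdot|x]$.

Let $K$ be the cell of $f$, and let $J$ consist of $I$ and a fresh test pair. By exchangeability, the expected excess loss of $\mathsf q_K$ equals the expectation of $\mathrm E_J[\log(\mathsf p_f/\mathsf p_g)]$, where $g=g_{K,J}$. Put $u=(g-f)/(2B)$, which takes values in $[-1,1]$. The choice of $g$ gives
$$\mathrm E_J[\log(\mathsf p_f/\mathsf p_g)]\le2B(\mathrm E_{S_1}-\mathrm E_J)[u]+1/n .$$
Since $\mathrm E_{S_1}[u^2]\le4r^2$,
$$(\mathrm E_{S_1}-\mathrm E_J)[u]\le4r^2+(\mathrm E_{S_1}-\mathrm E_J)\big[u-\tfrac12u^2\big]-\tfrac12(\mathrm E_{S_1}+\mathrm E_J)[u^2].$$
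Take the supremum of the last two terms over $\mathcal U=(\mathcal F-f)/(2B)$. By symmetrization, its expectation is at most
$$2\,\mathrm E\sup_{u\in\mathcal U}\frac1n\sum_i\Big[\sigma_i\big(u(z_i)-\tfrac12u(z_i)^2\big)-\tfrac12u(z_i)^2\Big]\le4\,\mathfrak O_n(\mathcal U).$$
The last step is the contraction inequality of Meir & Zhang (2003). It allows an $L$-Lipschitz function of $u(z_i)$ multiplying $\sigma_i$ to be replaced by $Lu(z_i)$, in the presence of any additive term that does not depend on $\sigma$. Here $L=2$.

We combine the leaders by progressive mixing (Yang & Barron, 1999). Let $\bar{\mathsf q}_i$ be their Bayes mixture, under the uniform prior, after the first $i-1$ examples of $S_3$. Let $\widehat{\mathsf p}=\frac1n\sum_{i=1}^n\bar{\mathsf q}_i$. On $S_3$, we have $\prod_i\bar{\mathsf q}_i[y_i|x_i]\ge|G|^{-1}\prod_i\mathsf q_K[y_i|x_i]$. By Jensen's inequality, mixing adds at most $\log|G|/n$ to the expected loss. The total excess is at most $\mathrm E[8Br^2+\log(e|G|)/n]+8B\,\mathfrak O_n(\mathcal U)$, which proves the first claim.

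For the second claim, let $N(t)$ be the empirical $L_2$ covering number of $\mathcal U$. Liang et al. (2015) bound the offset complexity, given the sample, by $C[\log N(\gamma)/n+n^{-1/2}\int_0^\gamma\sqrt{\log N(t)}\,dt]$ for every $\gamma>0$. Haussler's bound gives $\log N(t)\le CV\log(e/t)$ for $t\le1$. Take $\gamma=\sqrt{V/m}$ and use Corollary 5(b). □

## D. Lower bounds

Theorems 8(b) and 9(b) adapt the class of Daniely et al. (2015) and Daniely & Shalev-Shwartz (2014), in which each label names a set of inputs.

*Proof of Theorem 8(a).* Let $\ell=\lfloor\log_2B\rfloor-1$, $\mathcal X=[V]\times[\ell]$, $\mathcal Y=\{0,1\}$ and $a=\min(1,\sqrt{V\ell/m})$. For $\theta\in\{0,1\}^{\mathcal X}$, set
$$f_\theta((v,j),y)=\sum_{l=1}^\ell2^l\theta_{v,l}+a\,1_{y=\theta_{v,j}}\in[0,B].$$
On each block $\{v\}\times[\ell]\times\mathcal Y$, the scores are totally ordered. Hence the pseudo-dimension is at most $V$.

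Draw $x$ uniformly. The two possible conditional laws at $x$ are at squared Hellinger distance $\gamma=1-1/\cosh(a/2)\in[a^2/10,a^2/8]$. Changing one bit of $\theta$ moves the law of $S$ by at most $m\gamma/(V\ell)\le1/8$ in $h^2$, and so by at most $1/2$ in total variation. The errors of any prediction against the two laws sum to at least $\gamma/2$. Averaging over $\theta$ and $x$, as in Assouad's lemma, the risk is at least $\gamma/8\ge a^2/80$. □

*Proof of Theorem 8(b).* Let $\mathcal X=[4m]$ and $B=6m$. The labels are a symbol $\star$ and the subsets $T\subset\mathcal X$ of size $2m$, so there are at most $16^m$ of them. Let $f_T(x,\star)=0$, let $f_T(x,T)=B$ if $x\notin T$, and let $f_T=-B$ otherwise. At each pair, at most one score departs from the common value. Thus the pseudo-dimension is one, and there are at most $m+1$ restrictions to any sample.

We have $\mathsf p_{f_T}[\star|x]\ge19/20$ for $x\in T$, and $\mathsf p_{f_T}[\star|x]\le1/20$ for $x\notin T$. Two laws of these two kinds satisfy $h^2\ge1/2$.

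Draw $T$ uniformly, then $x$ uniformly in $T$ and $y\sim\mathsf p_{f_T}[\cdot|x]$. The labels carry no information about $T$. If $S$ has $r\le m$ distinct inputs, each unseen input belongs to $T$ with posterior probability $(2m-r)/(4m-r)\ge1/3$. Any estimate $\widehat T$ omits at least $m$ unseen inputs. Hence $\mathrm E|T\setminus\widehat T|\ge m/3$, and the risk is at least $\frac12\cdot\frac16$. □

*Proof of Theorem 9(a).* Let $N=2^{m+3}$, $\mathcal X=\{-1,1\}^N$, $\mathcal Y=\{0,1\}$ and $\mathbf\Phi(x,y)=yx$. Under $\mathcal D_j$, the label is $0$ and $x$ is uniform subject to $x_j=-1$. All features vanish on the data, and $\mathcal L_{\mathcal D_j}(\mathbf w)=\mathrm E\log(1+e^{\mathbf w\cdot x})$. The vector $(\log m)\mathbf e_j$ has loss at most $1/m$.

Draw $j$ uniformly. The joint law of the $m$ training inputs and one test input has $\chi^2$-divergence $(2^{m+1}-1)/N\le1/4$ from the uniform law. Their total variation distance is therefore at most $1/4$. Under the uniform law, $\Pr[\widehat{\mathbf w}\cdot x\ge0]\ge1/2$. So, for some $j$, the test loss is at least $\log2$ with probability at least $1/4$. □

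*Proof of Theorem 9(b).* Let $x$ be uniform on $\mathcal X=[2m]$. The labels are $\star$ and all subsets $T\subseteq\mathcal X$, and the true label is always $\star$. For each $T$, define
$$\phi_T(x,\star)=\frac12-\frac{|T|+2m\,1_{x\notin T}}{16m^2},\qquad\phi_T(x,y)=1_{y=T,\,x\notin T}\quad(y\ne\star).$$
Up to an error of $1/(4m)$, each feature is $\frac121_{y=\star}$ plus an indicator, and these indicators have disjoint supports. The empirical Rademacher complexity is thus at most $\frac3{2\sqrt m}+\frac1{4m}\le\frac2{\sqrt m}$. The vector $8m\,\mathbf e_{\mathcal X}$ has loss at most $4^me^{1-4m}\le1$.

Let $R$ be the set of sampled inputs. The mean $\mathrm E_S[\phi_T]\in[\frac14,\frac12]$ has a unique maximum, $a$, at $T=R$. Let $t\mathbf e_R$ minimize the objective over $t\ge0$, and put $\theta=4^m/(4^m+e^{at})$. At that point,
$$-\frac{\partial\mathcal L_S}{\partial w_T}=\theta\big(\mathrm E_S[\phi_T]-4^{-m}\mathrm E_S[1_{x\notin T}]\big)=:g_T .$$
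We have $0\le g_T<g_R\le\beta$ for $T\ne R$, and $g_R=\beta$ if $t>0$. By convexity, the objective at any $\mathbf w$ exceeds its value at $t\mathbf e_R$ by at least $\sum_T(\beta|w_T|-g_Tw_T)$. Every minimizer is therefore of the form $s\mathbf e_R$ with $s\ge0$.

On an input $x\notin R$, its loss is
$$\log\big(1+(4^m-1)e^{-as}+e^{(1-a)s}\big)\ge\log\big(2\sqrt{4^m-1}\big)\ge m\log2,$$
by $a\le1/2$ and the arithmetic–geometric mean inequality. At least half of the inputs lie outside $R$, so the expected loss is at least $m/3$. □
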